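# MIX-THEN-CALIBRATE: FEASIBILITY SLACK SETS THE OPTIMALITY EXPONENT IN SAFE CONTEXTUAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe contextual optimization seeks a decision rule that has low expected cost and meets a chance constraint. The pretrain-then-calibrate framework obtains one by moving a single pretrained rule toward a safe reference rule. In this paper, we ask what it costs to compete with the best *mixture* of $k$ pretrained rules when $k$ far exceeds the validation size $n$. We answer this question for $m$ joint affine constraints, with no tail or moment condition on the violations. If the calibrated rule may fail with probability $\alpha<1/2$ and the competing mixture with probability $\alpha_0<\alpha$, the minimax excess cost is

$$\left(\frac{\log k}{n}\right)^{\rho},\qquad \rho=1-\left(\frac{1-\alpha}{1-\alpha_0}\right)^{1/m}.$$

The upper and lower bounds match up to constants for one constraint and affine cost, and up to a squared logarithm in general. The upper bound rests on a sparsification theorem in which mixture weights are resampled from a deliberately heavy-tailed law. The lower bound holds for every procedure, already for fractional knapsack with a known objective.

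## 1 INTRODUCTION

In contextual optimization, a decision rule turns observed covariates into an action, such as an order quantity or an allocation. The safe version of the problem also requires an uncertain constraint to hold with probability at least $1-\alpha$. Anonymous (2026) meet this requirement by interpolating between a pretrained rule and an always-safe reference rule, and choosing the interpolation parameter on validation data. The selected rule is feasible with high confidence. It is also nearly as cheap as any path candidate that meets a slightly stricter risk target.

In this paper, we consider a *library* of $k$ pretrained rules, obtained for instance from different seeds, checkpoints, or training objectives. Mixing them can be much better than following any one path. Consider a unit-capacity knapsack in which each rule packs one unit of a different item, with reward one. Suppose a random half of the items weigh two and the others weigh nothing. The uniform mixture always fits and earns one, whereas no single path earns more than $1/2$ at a risk level below $1/2$.

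Existing guarantees leave the price of this diversification open. Validation over a finite list competes only with the listed candidates (Lam & Qian, 2019; Dumouchelle et al., 2026). Scenario bounds cover all mixtures but need $n$ to be at least of order $k$ (Campi & Garatti, 2011). Convex aggregation attains logarithmic dependence on $k$, including under a convexified chance constraint (Rigollet & Tong, 2011). That analysis, like the related margin bounds (Schapire et al., 1998), requires bounded constraint values. A step toward the reference creates a margin proportional to the reference's slack, so these bounds would need violations to be bounded relative to that slack. This fails for unbounded item weights, and it can fail in the newsvendor problem when demand approaches the reference order.

**Main Idea and Contributions.** We show that logarithmic dependence on $k$ is possible without any such bound, and we determine the resulting rate.

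First, we prove a *sparse approximation theorem*. Fix $h\in(0,1/2)$. Every mixture can be replaced by one that uses $s$ pretrained rules and takes a step of order $s^{-h}$ toward the reference. The replacement retains almost a fraction $(1-h)^m$ of the safety probability. None of these quantities depends on $k$ or on the tails of the violations.

Second, we give a calibrator with a *joint optimality–feasibility guarantee* against all mixtures. Its excess cost is $(\log k/n)^\rho$ up to a squared logarithm, simultaneously for all $\alpha_0<\alpha$. The logarithm disappears for one constraint and affine cost.

Third, we prove a *matching lower bound* for $k\ge n^{1+\delta}$. For example, with one constraint and $\alpha=.10$, competing with the best always-safe mixture costs $(\log k/n)^{1/10}$. When $k\le n^{1-\delta}$, the same calibrator attains exponent $1/2$, so the rate changes abruptly as the library outgrows the validation sample.

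Appendix A discusses further related work, and Appendix B contains all proofs.

## 2 METHODOLOGY

Let $\Omega\subseteq\mathbb R^d$ be a convex decision space, $x$ the context, and $z$ the uncertain parameter. A decision $w$ has cost $c(w,z)$ and is *safe* if

$$g(w,z):=\max_{i\in[m]}g_i(w,z)\le0.$$

We fix a risk level $\alpha\in(0,1/2)$ and a confidence parameter $\beta\in(0,1)$.

**Pretraining.** We are given rules $w_1(\cdot),\dots,w_k(\cdot)$ with values in $\Omega$. All statements are conditional on the data used to train them.

**Reference rule and mixtures.** Let $w_0(\cdot)$ be an almost surely safe rule with integrable cost. Let $\Theta$ be the probability simplex on $\{0,\dots,k\}$, with vertices $\mathbf e_0,\dots,\mathbf e_k$. For $\theta\in\Theta$, define

$$w_\theta:=\sum_{j=0}^k\theta_jw_j,\qquad R(\theta):=\mathbb P\{g(w_\theta(x),z)\le0\},\qquad C(\theta):=\mathbb E\,c(w_\theta(x),z).$$

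The case $k=1$ is the interpolation path of Anonymous (2026). We write $\|\theta\|_0$ for the number of nonzero weights among $\theta_1,\dots,\theta_k$. Our benchmark is

$$V(\alpha_0):=\min\{C(\theta):\theta\in\Theta,\ R(\theta)\ge1-\alpha_0\}.$$

**Feasibility calibration.** Let $\widehat R$ and $\widehat C$ be the empirical versions of $R$ and $C$ on $n$ i.i.d. validation observations. Define the effective sample size and the margins by

$$N:=\frac{n}{\log(24kmn/\beta)},\qquad M_s:=\sqrt{8s/N}.$$

### 2.1 A Sparsity-Adaptive Calibrator

> **Algorithm 1** High-Confidence Mixture Selection
>
> **Input:** the rules $w_0,\dots,w_k$, validation data, $\alpha$, and $\beta$.
>
> **Step 1:** $\widehat\Theta\leftarrow\{\theta\in\Theta:\widehat R(\theta)-M_{\|\theta\|_0}\ge1-\alpha\}$.
>
> **Step 2:** Choose $\widehat\theta\in\operatorname{argmin}_{\theta\in\widehat\Theta}\widehat C(\theta)$.
>
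> **Output:** $w_{\widehat\theta}$.

Under the assumptions below, $R$ and $\widehat R$ are upper semicontinuous and the costs are continuous. Since $\|\cdot\|_0$ is lower semicontinuous and $\mathbf e_0$ is feasible, the minima in Step 2 and in $V(\alpha_0)$ are attained.

**Rationale of the Calibrator.** Algorithm 1 is structural risk minimization: a mixture pays a margin for the rules it uses. Feasibility follows from standard uniform bounds. The difficulty is optimality, because a dense mixture is never accepted when $k\gg n$. We must show that every good mixture has a sparse substitute.

## 3 Theoretical Guarantees for Mixture Calibration

We first construct the sparse substitute, and then state the upper and lower bounds on excess cost.

### 3.1 Behavior of Sparse Mixtures

**Assumption 1** (Affine constraints and relative slack)**.** *Each $g_i(\cdot,z)$ is affine. For some $\Gamma\ge1$, almost surely and for all $i\in[m]$ and $j\in[k]$,*

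$$g_i(w_0(x),z)\le0,\qquad g_i(w_j(x),z)\ge\Gamma\,g_i(w_0(x),z).$$

**Assumption 2** (Cost regularity)**.** *The set $\Omega$ has Euclidean diameter at most $D$, and $c(\cdot,z)$ is $L$-Lipschitz for every $z$.*

Assumption 1 says that no pretrained rule has more than $\Gamma$ times the slack of the reference. It places no limit on how badly a rule can fail. It holds with $\Gamma=1$ for knapsack with nonnegative weights and the empty reference, and for newsvendor orders that do not exceed the reference order. Algorithm 1 does not need to know $\Gamma$, and Theorem 3 shows that the dependence on $\Gamma$ cannot be removed.

Our construction is motivated by a property of stable laws. A stable variable of index $p\in(1,2)$ with only upward jumps exceeds its mean with probability $1-1/p$. An average of $s$ copies fluctuates at scale $s^{-(1-1/p)}$. Thus the same number is both an overshoot probability and a convergence exponent. The next lemma obtains this behavior with sparse nonnegative weights, for every nonnegative linear functional and with no asymptotic error in the probability.

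**Lemma 1** (Heavy-tailed resampling)**.** *Let $\theta\in\Theta$, $h\in(0,1/2)$, and $t>0$. There is a random vector $\widetilde\theta\in\mathbb R_+^{k+1}$ with independent coordinates such that:*

*(i) $\mathbb P(\|\widetilde\theta\|_0>2t)\le1/t$.*

*(ii) $\mathbb P(a^\top\widetilde\theta\le a^\top\theta)\ge1-h$ for every $a\in\mathbb R_+^{k+1}$.*

*(iii) $\mathbb E\|\sum_j(\widetilde\theta_j-\theta_j)v_j\|\le8t^{-h}$ for all $v_0,\dots,v_k$ in the unit ball of a Hilbert space.*

The resampled weights need not sum to one. A short step toward the reference compensates for normalizing them.

**Theorem 1** (Sparse approximation)**.** *Suppose Assumptions 1 and 2 hold. Let $h\in(0,1/2)$, $\lambda\in(0,1)$, and an integer $s\ge1$ satisfy $\eta:=25\Gamma s^{-h}/\lambda<1$. For every $\theta\in\Theta$, there is $\theta^\circ\in\Theta$ with*

$$\|\theta^\circ\|_0\le s,\qquad R(\theta^\circ)\ge(1-h)^mR(\theta)-\eta,\qquad C(\theta^\circ)\le C(\theta)+3LD\lambda.$$

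### 3.2 Theoretical Guarantees

For $0\le\alpha_0<\alpha$, define

$$\rho:=1-\left(\frac{1-\alpha}{1-\alpha_0}\right)^{1/m}\in(0,1/2).$$

**Theorem 2** (Feasibility and optimality over all mixtures)**.** *Suppose Assumptions 1 and 2 hold and $N\ge3$. With probability at least $1-\beta$, the following statements hold simultaneously for all $\alpha_0\in[0,\alpha)$.*

*(i) Feasibility. $R(\widehat\theta)\ge1-\alpha$.*

*(ii) Optimality. For a universal constant $K$,*

$$C(\widehat\theta)-V(\alpha_0)\le K\,\Gamma LD\,N^{-\rho}\log^2N.$$

*(iii) One constraint and affine cost. If $m=1$ and $c(\cdot,z)$ is affine, then*

$$C(\widehat\theta)-V(\alpha_0)\le131\,\Gamma LD\,N^{-\rho}.$$

*(iv) Small libraries. If $k\le(\alpha-\alpha_0)^2N/32$, then $C(\widehat\theta)-V(\alpha_0)\le12LD\,N^{-1/2}$.*

**Theorem 3** (Minimax lower bound)**.** *Fix $m\ge1$, $0\le\alpha_0<\alpha<1/2$, and $\delta>0$. There are $\kappa>0$ and a sequence $\epsilon_n\to0$, depending only on these parameters, with the following property. For $n^{1+\delta}\le k\le e^n$ and $\Gamma\ge1$, there is a problem satisfying Assumptions 1 and 2, with $L=1$, $D=\sqrt2$, and a known affine cost, such that every possibly randomized procedure $\widehat\theta$ satisfies*

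$$\mathbb P\left(R(\widehat\theta)\ge1-\alpha\ \text{ and }\ C(\widehat\theta)-V(\alpha_0)\le\kappa\min\left\{1,\Gamma\Big(\frac{\log k}{n}\Big)^{\rho}\right\}\right)\le\epsilon_n$$

*under some distribution of $z$. For $\Gamma=1$, the problem is a fractional knapsack with $m$ capacity constraints.*

In this range of $k$, and for fixed $m$ and $\beta$, $N$ has order $n/\log k$. Theorems 2 and 3 therefore identify the exponent for every $m$. In the setting of part (iii), they identify the minimax excess cost up to constants, including its dependence on $\Gamma$.

**Interpreting the exponent.** Estimating $k$ means under a bounded $p$th moment, $1<p\le2$, has error of order $(\log k/n)^{1-1/p}$ (Bubeck et al., 2013; Devroye et al., 2016). Feasibility slack thus plays the role of a moment assumption of order

$$p=\left(\frac{1-\alpha_0}{1-\alpha}\right)^{1/m},$$

although the violations themselves need not have any finite moment.

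**Corollary 1** (Sample size and computation)**.** *Under Assumptions 1 and 2, fix $m,\alpha_0,\alpha,\beta,\Gamma$, and $\varepsilon>0$. As $k\to\infty$, a validation sample of size $O(\log k)$ suffices for feasibility and excess cost at most $\varepsilon LD$, with probability at least $1-\beta$. For affine cost, Algorithm 1 then reduces to $k^{O(1)}$ linear programs.*

## 4 Conclusion

We determine how feasibility slack trades against optimality when a large library of pretrained rules is mixed with a safe reference. Logarithmically many validation observations suffice without tail conditions, and the slack fixes the exponent of the minimax rate. The results concern worst-case rates. The constants, and the degree of the polynomial in Corollary 1, are large. It remains open whether the factor $\log^2N$ in Theorem 2(ii) can be removed, and how the rate changes between $k\asymp n/\log n$ and $k=n^{1+\delta}$.

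## A Additional Related Work

**Calibration of decision rules.** The safe reference, the interpolation step, and the accept-then-minimize form of Algorithm 1 come from Anonymous (2026), who build on Lam & Qian (2019). Joshi et al. (2026) calibrate a threshold for switching from one baseline policy to a fallback. Dumouchelle et al. (2026) certify a generated list of solutions by a union bound. These works do not bound the excess cost over the convex hull of a library.

**Chance-constrained optimization.** Campi & Carè (2013) and Garatti & Campi (2022) certify solutions that are sparse or have few support constraints, even in high dimension. Theorem 1 supplies a complementary guarantee on how much objective value sparsity can lose. Xie & Ahmed (2020) trade violation probability against cost for covering problems and obtain constant-factor approximations. Blanchet et al. (2024) exploit an assumed heavy-tailed model to generate scenarios. In our upper bound, heavy tails belong to the resampling scheme and are not assumed of the data.

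**Aggregation and sparsification.** Maurey's equal-weight sampling (Pisier, 1981) underlies margin bounds and the rate $\sqrt{\log k/n}$ for convex aggregation (Schapire et al., 1998; Tsybakov, 2003). The closest statistical result is that of Rigollet & Tong (2011). They mix bounded functions and compete with the optimum of a convex surrogate constraint, whereas our benchmark uses the chance constraint itself. The idea that power-law weights turn general summands into stable variables is due to LePage et al. (1981). The fluctuation identities used in Lemmas 2 and 5 are classical. Our lower bound borrows from heavy-tailed mean estimation the device of hiding a change in the mean in rarely observed large values.

## B Proofs in Section 3

### B.1 Heavy-Tailed Resampling

Write $\phi(y):=e^{-y}-1+y$. Let $X$ be a compound Poisson process with nonzero finite jump measure $\Pi$ on $(0,\infty)$ and mean rate $\mu:=\int y\,\Pi(dy)<\infty$. We call

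$$\psi(u):=\int\phi(uy)\,\Pi(dy)$$

its *exponent*. It increases strictly from $0$ to $\infty$ and satisfies $\mathbb Ee^{u(\mu t-X(t))}=e^{t\psi(u)}$. We include a short proof of the following classical identity.

**Lemma 2** (Overshoot at an exponential time)**.** *Let $T$ be an independent exponential time of rate $q>0$, and let $\psi(u)=q$. Then*

$$\mathbb P\{X(T)\le\mu T\}=\frac{\psi(u)}{u\psi'(u)}.$$

*Proof.* Put $Y_t:=\mu t-X(t)$ and $\pi:=\mathbb P(Y_T\ge0)$. For $y>0$, let $\sigma_y$ be the first time that $Y\ge y$. Since $Y$ has no upward jumps, $Y_{\sigma_y}=y$ when $\sigma_y<\infty$. The martingale $e^{uY_t-qt}$ is bounded up to $\sigma_y$, so optional stopping gives $\mathbb P(\sigma_y\le T)=\mathbb Ee^{-q\sigma_y}=e^{-uy}$. The strong Markov property and memorylessness give $\mathbb P(Y_T\ge y)=\pi e^{-uy}$. Hence, for $0<v<u$,

$$\frac{q}{q-\psi(v)}=\mathbb Ee^{vY_T}=\mathbb E[e^{vY_T};Y_T<0]+\frac{\pi u}{u-v}.$$

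Multiplying by $u-v$ and letting $v\uparrow u$ yields $q/\psi'(u)=\pi u$. □

We also use the following facts about functions on $(0,\infty)$. A function is *completely monotone* exactly when it is the Laplace transform of a nonnegative measure. A *Bernstein function* is a nonnegative function with completely monotone derivative.

- **(F1)** Products of completely monotone functions are completely monotone. So is $f\circ\Phi$ when $f$ is completely monotone and $\Phi$ is a positive Bernstein function (Schilling et al., 2012, Chapters 1 and 3).
- **(F2)** A finite nonzero positive mixture $F$ of the functions $u\mapsto(1+bu)^{-1}$, $b>0$, is a Stieltjes function. It is completely monotone, and $1/F$ is a Bernstein function (Schilling et al., 2012, Theorem 7.3).
- **(F3)** The inverse of an exponent $\psi$ is a Bernstein function (Bertoin, 1996, Theorem VII.1).

*Proof of Lemma 1.* Let $p:=1/(1-h)\in(1,2)$ and $B\sim\operatorname{Beta}(p-1,2-p)$. The moments of $B$, the binomial series, and analytic continuation give

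$$\mathbb E(1+yB)^{-1}=(1+y)^{1-p},\qquad y\ge0.\tag{1}$$

Define $\nu(dy):=\mathbb E[B^2e^{-By}]\,dy$ on $(0,\infty)$. It has total mass $\mathbb EB=p-1<1$ and first moment one. By (1), its exponent is

$$\psi_0(u)=u\,\mathbb E\frac{u}{u+B}=u^p(1+u)^{1-p}.\tag{2}$$

Let $\Lambda_0,\dots,\Lambda_k$ be independent compound Poisson processes with jump measure $\nu$, and set

$$\widetilde\theta_j:=\Lambda_j(t\theta_j)/t.$$

(i) *Sparsity.* The total number of jumps is Poisson with mean at most $t$. Chebyshev's inequality gives the claim.

(ii) *Overshoot.* If $a^\top\theta=0$, then $a^\top\widetilde\theta=0$. Otherwise, $X(t):=\sum_ja_j\Lambda_j(t\theta_j)$ is compound Poisson with mean rate $\mu=a^\top\theta$. By (1) and (2), its exponent is

$$\psi(u)=u^pF(u),\qquad F(u):=\sum_j\theta_j\,\mathbb E\frac{a_j^p}{1+a_jBu}.$$

By (F1) and (F2), $-F'/F=F\cdot(1/F)'$ is completely monotone.

Put $\Phi:=\psi^{-1}$ and $f(t):=\mathbb P\{X(t)\le\mu t\}$. Lemma 2 states that $\int_0^\infty e^{-qt}f(t)\,dt=\Phi'(q)/\Phi(q)$. Differentiating $\log q=p\log\Phi(q)+\log F(\Phi(q))$ gives

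$$\int_0^\infty e^{-qt}\{pf(t)-1\}\,dt=\frac{p\Phi'(q)}{\Phi(q)}-\frac1q=\Big(-\frac{F'}{F}\Big)(\Phi(q))\;\Phi'(q).$$

The right side is completely monotone by (F1) and (F3). Uniqueness of Laplace transforms implies $f(t)\ge1/p$ for almost every $t$. The process $X(t)-\mu t$ is continuous in probability and $(-\infty,0]$ is closed, so $f$ is upper semicontinuous. Hence $f(t)\ge1/p=1-h$ for every $t>0$.

(iii) *Approximation.* Let $y_0:=t^{1/p}$. We have $\phi(y)\ge\min\{y,y^2\}/e$ and $\psi_0(1/y_0)\le1/t$. Therefore

$$\int_{y\le y_0}y^2\,\nu(dy)\le ey_0^2/t,\qquad\int_{y>y_0}y\,\nu(dy)\le ey_0/t.$$

Split each centered coordinate $\widetilde\theta_j-\theta_j$ into the compensated contributions of jumps below and above $y_0$. By independence, the small-jump part of $\sum_j(\widetilde\theta_j-\theta_j)v_j$ has mean squared norm at most $ey_0^2/t^2$. By the triangle inequality, the large-jump part has mean norm at most $2ey_0/t$. The claim follows from $y_0/t=t^{-h}$ and $\sqrt e+2e<8$. □

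### B.2 Sparse Approximation

For an observation $(x,z)$, define the *loads*

$$a_{ij}:=g_i(w_j(x),z)-\Gamma g_i(w_0(x),z),\qquad j=0,\dots,k,$$

and write $a_i:=(a_{ij})_j$. Under Assumption 1, the loads are almost surely nonnegative.

**Lemma 3** (A safety step absorbs excess load)**.** *Fix an observation at which the inequalities of Assumption 1 hold and $w_\theta$ is safe. Let $\lambda=\Gamma\gamma\in(0,1)$. If $\theta'\in\Theta$ satisfies $(1-\gamma)a_i^\top\theta'\le a_i^\top\theta$ for every $i$, then $(1-\lambda)w_{\theta'}+\lambda w_0$ is safe at this observation.*

*Proof.* Suppress $(x,z)$ and put $b_i:=-g_i(w_0)\ge0$. Affinity gives $g_i(w_{\theta'})=a_i^\top\theta'-\Gamma b_i$, and safety of $w_\theta$ gives $a_i^\top\theta\le\Gamma b_i$. Thus

$$(1-\gamma)g_i(w_{\theta'})\le\Gamma b_i-(1-\gamma)\Gamma b_i=\lambda b_i.$$

Since $0<1-\lambda\le1-\gamma$, it follows that $(1-\lambda)g_i(w_{\theta'})-\lambda b_i\le0$. □

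*Proof of Theorem 1.* Set $t:=s/2$ and $\gamma:=\lambda/\Gamma$. The condition $\eta<1$ implies $t\ge1$. Draw $\widetilde\theta$ from Lemma 1, and define

$$Q(\widetilde\theta):=\mathbb P_{x,z}\{w_\theta\text{ is safe and }a_i^\top\widetilde\theta\le a_i^\top\theta\text{ for all }i\}.$$

For fixed $(x,z)$, the $m$ load events are decreasing in the independent coordinates of $\widetilde\theta$. By Harris's inequality, the probability of their intersection is at least the product of their probabilities (Esary et al., 1967). Lemma 1(ii) and Fubini's theorem give $\mathbb EQ(\widetilde\theta)\ge(1-h)^mR(\theta)$.

Put $W:=\sum_{j=0}^k\widetilde\theta_j$ and $v_j:=w_j-w_0$. Regard $v_j$ as an element of $L^2(\mathbb P_x;\mathbb R^d)$, where it has norm at most $D$. Let

$$\mathcal E:=\Big\{\|\widetilde\theta\|_0\le s,\quad|W-1|\le\gamma,\quad\Big\|\sum_j(\widetilde\theta_j-\theta_j)v_j\Big\|\le D\gamma\Big\}.$$

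Parts (i) and (iii) of Lemma 1 and Markov's inequality give

$$\mathbb P(\mathcal E^c)\le1/t+16t^{-h}/\gamma\le17t^{-h}/\gamma\le\eta<1.$$

Hence some realization in $\mathcal E$ has $Q(\widetilde\theta)\ge(1-h)^mR(\theta)-\eta$. Fix it, and set

$$\theta':=\widetilde\theta/W,\qquad\theta^\circ:=(1-\lambda)\theta'+\lambda\mathbf e_0.$$

Then $\|\theta^\circ\|_0\le s$. Since $(1-\gamma)\theta'\le\widetilde\theta$ coordinatewise, Lemma 3 gives $R(\theta^\circ)\ge Q(\widetilde\theta)$. Finally,

$$\|w_{\theta^\circ}-w_\theta\|\le D\lambda+D|W-1|+D\gamma\le3D\lambda,$$

and the Lipschitz condition gives the cost bound. □

### B.3 Feasibility and Optimality

**Lemma 4** (Validation event)**.** *Under Assumptions 1 and 2, with probability at least $1-\beta$, we have $R(\widehat\theta)\ge1-\alpha$ and*

$$C(\widehat\theta)\le C(\theta)+12LD/\sqrt N\quad\text{whenever}\quad R(\theta)\ge1-\alpha+2M_{\|\theta\|_0}.\tag{3}$$

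*Proof.* Fix a set of $s\ge1$ pretrained rules. On $2n$ observations, the constraint values of their mixtures with $w_0$ are $2mn$ affine functions of $s$ weights. These produce at most $(2mn+1)^s$ satisfaction patterns. There are at most $k^s$ such sets, so the safety events with $\|\theta\|_0\le s$ have shatter coefficient $\mathcal S(2n)\le(3kmn)^s$.

When $n\epsilon^2\ge2$, a uniform deviation larger than $\epsilon$ has probability at most $4\mathcal S(2n)e^{-n\epsilon^2/8}$ (Vapnik & Chervonenkis, 1971). At $\epsilon=M_s$, this is at most $4(\beta/8)^s$. Also, $\widehat R(\mathbf e_0)=R(\mathbf e_0)=1$ almost surely. Summing over $s$ gives

$$|\widehat R(\theta)-R(\theta)|\le M_{\|\theta\|_0}\quad\text{for all }\theta,\tag{4}$$

outside an event of probability $4\beta/7$.

Next let $f_\theta:=c(w_\theta(x),z)-c(w_0(x),z)$, so $|f_\theta|\le LD$. Symmetrization and the vector-contraction inequality, which has constant $\sqrt2L$ (Maurer, 2016), give for either sign

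$$\mathbb E\sup_\theta\pm(\mathbb P_n-\mathbb P)f_\theta\le\frac{2\sqrt2L}{n}\,\mathbb E\max_{0\le j\le k}\sum_{l=1}^n\langle\sigma_l,w_j(x_l)-w_0(x_l)\rangle\le4LD\sqrt{\frac{\log(k+1)}n}.$$

Here the $\sigma_l$ are independent vectors of Rademacher signs, and the last step is the sub-Gaussian maximal inequality. McDiarmid's inequality then gives

$$\sup_\theta|(\mathbb P_n-\mathbb P)f_\theta|\le(4+\sqrt2)LD/\sqrt N,\tag{5}$$

outside an event of probability $2e^{-n/N}\le\beta/12$.

By (4), every accepted mixture is feasible and every $\theta$ in (3) is accepted. Empirical optimality and two applications of (5) give the cost comparison. □

For a single constraint, equal-weight sampling suffices if we average over the sample size. This removes the logarithm.

**Lemma 5** (Total overshoot across sample sizes)**.** *Let $\bar Z_s$ be the running means of i.i.d. nonnegative variables with finite mean $\mu$. For $\gamma\in(0,1)$,*

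$$\sum_{s\ge1}\frac1s\,\mathbb P\{(1-\gamma)\bar Z_s>\mu\}\le\log(1/\gamma).$$

*Proof.* The case $\mu=0$ is immediate. For $\mu>0$, the Sparre Andersen–Spitzer identity (Feller, 1971, Section XII.7) states that the left side equals

$$-\log\mathbb P\{(1-\gamma)\bar Z_s\le\mu\text{ for all }s\}.$$

The running means form a nonnegative reverse martingale. Doob's maximal inequality shows that this probability is at least $\gamma$. □

*Proof of Theorem 2.* Work on the event of Lemma 4, which gives (i). Let $\theta^*$ attain $V(\alpha_0)$. The excess cost never exceeds $LD$.

(ii) Take $K:=30{,}000$, and set

$$\tau:=1/\log N,\qquad h:=\rho-\tau,\qquad s:=\lfloor\tau^2N/512\rfloor.$$

If $h\le0$, then $N^{-\rho}\ge1/e$. If $s=0$, then $N^{-\rho}\log N\ge1/\sqrt{512}$. In both cases the claimed bound exceeds $LD$.

Otherwise, $\tau^2N/1024\le s\le N$ and $s^\tau\le e$, so

$$\lambda:=100\Gamma s^{-h}/\tau\le3200e\,\Gamma N^{-\rho}\log^2N.$$

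If $\lambda\ge1$, the claimed bound again exceeds $LD$. If $\lambda<1$, apply Theorem 1 to $\theta^*$, with $\eta=\tau/4$. We have

$$(1-h)^m(1-\alpha_0)=(1-\alpha)\Big(1+\frac{\tau}{1-\rho}\Big)^m\ge1-\alpha+\tau/2.$$

Since $2M_s\le\tau/4$, the resulting $\theta^\circ$ satisfies the condition in (3). The excess cost is therefore at most $3LD\lambda+12LD/\sqrt N$, which proves (ii).

(iii) Set $S:=\lfloor N/256\rfloor$, $H:=\sum_{s=1}^S1/s$, and $\gamma:=e^{2-\rho H}$. Since $H\ge\log(N/256)$, we have $\gamma\le119N^{-\rho}$. We may assume $\lambda:=\Gamma\gamma<1$, because otherwise the bound exceeds $LD$. In particular, $S\ge1$.

The polytope $\{\theta\in\Theta:C(\theta)\le C(\theta^*)\}$ is a simplex intersected with one halfspace. Each of its vertices therefore has at most two nonzero entries. Express $\theta^*$ as the mean of a random vertex, and let $\bar\zeta_s$ average $s$ independent copies. The mixture $\theta^{(s)}:=(1-\lambda)\bar\zeta_s+\lambda\mathbf e_0$ always satisfies

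$$\|\theta^{(s)}\|_0\le2s,\qquad C(\theta^{(s)})\le C(\theta^*)+LD\lambda.$$

At each observation where $w_{\theta^*}$ is safe, apply Lemma 5 to $a_1^\top\bar\zeta_s$ and then apply Lemma 3. Integrating over observations gives

$$\sum_{s=1}^S\frac{\mathbb ER(\theta^{(s)})}{s}\ge R(\theta^*)\{(1-\rho)H+2\}\ge(1-\alpha)H+1.$$

Moreover, $\sum_{s=1}^S2M_{2s}/s\le16\sqrt{S/N}\le1$. Thus some $s$ and some realization satisfy $R(\theta^{(s)})\ge1-\alpha+2M_{2s}$. By (3), the excess cost is at most $(119\Gamma+12)LDN^{-\rho}$.

(iv) The condition on $k$ gives $2M_k\le\alpha-\alpha_0$, so (3) applies to $\theta^*$ itself. □

*Proof of Corollary 1.* Choose a constant $N_0\ge3$ such that the bound in Theorem 2(ii) is at most $\varepsilon LD$ for all $N\ge N_0$. The smallest $n$ with $N\ge N_0$ is $O(\log k)$, and it has $N=O(1)$. Every accepted mixture satisfies $\|\theta\|_0\le\alpha^2N/8=O(1)$.

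Enumerate the supports of each such size $s$, together with the subsets of at least $n(1-\alpha+M_s)$ validation observations. There are $k^{O(1)}2^n=k^{O(1)}$ pairs. For each pair, minimizing $\widehat C$ on that support subject to safety on that subset is a linear program. The feasible regions of these programs have union $\widehat\Theta$. □

### B.4 Minimax Lower Bound

*Proof of Theorem 3.* Constants and the phrase "large $n$" may depend on $m,\alpha_0,\alpha,\delta$ only. We take $\epsilon_n=1$ for small $n$.

**The problem.** There is no context. Let $w_0:=0\in\mathbb R^{k+1}$, and let $w_j$ have ones in coordinates $0$ and $j$ and zeros elsewhere. Let $\Omega$ be their convex hull, so every decision is a mixture and $D=\sqrt2$. Write $|\theta|:=\sum_{j\ge1}\theta_j$. The cost is minus coordinate $0$, so $C(\theta)=-|\theta|$ and $L=1$.

An observation consists of rows $z_1,\dots,z_m\in\mathbb R_+^k$ and a capacity $b\ge0$. With inner products taken over $j\ge1$, define

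$$g_i(w_\theta,z):=\Gamma(z_i^\top\theta-b|\theta|)-b(1-|\theta|).$$

Then $g_i(w_0,z)=-b$ and $g_i(w_j,z)\ge-\Gamma b$, so Assumption 1 holds. For $\Gamma=1$, the constraints read $z_i^\top\theta\le b$.

**Weights that no mixture can diversify.** Set $\tau:=1/\log n$, $h:=\rho+\tau$, and $p:=1/(1-h)$. There is a constant $p_1\in(1,2)$ with $p\le p_1$ for large $n$. Since $u\phi'(u)/\phi(u)\to2$ as $u\downarrow0$, there is $u_0>0$ such that $u\phi'(u)\ge(1+p_1/2)\phi(u)$ on $[0,u_0]$. Define the constants

$$A:=4/(2-p_1),\qquad q:=A\phi(u_0).$$

Let $\Pi$ consist of an atom of mass $A$ at one and the density $py^{-1-p}$ on $(1,\infty)$. Its mean rate is $\mu=A+1/h$, and its exponent is

$$\psi(u)=A\phi(u)+pu^p\int_u^\infty\phi(y)y^{-1-p}\,dy.$$

For $0<u\le u_0$,

$$u\psi'(u)-p\psi(u)=A\{u\phi'(u)-p\phi(u)\}-p\phi(u)\ge(2-p)\phi(u)\ge0.\tag{6}$$

Let $X_1,\dots,X_k$ be independent compound Poisson processes with jump measure $\Pi$, and let $T$ be an independent exponential time of rate $q$. Define the *full row* by $\bar z_j:=X_j(T)/(\mu T)$.

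If $|\theta|>0$, the process $\sum_{j\ge1}\theta_jX_j$ has exponent $\Psi(u)=\sum_{j\ge1}\psi(\theta_ju)$. At the root of $\Psi(u)=q$, we have $A\phi(\theta_ju)\le q$ and hence $\theta_ju\le u_0$ for every $j\ge1$. Summing (6) gives $u\Psi'(u)\ge p\Psi(u)$. Lemma 2 now yields

$$\mathbb P(\bar z^\top\theta\le|\theta|)\le1-h\qquad\text{whenever }|\theta|>0.\tag{7}$$

**Planting better items.** Set $\omega:=\delta/(2+2\delta)$ and

$$S:=1+\frac{2mn}{q\omega\log k},\qquad y_0:=S^{1/p},\qquad r:=\lceil S\log^3n\rceil.$$

Then $S=O(n/\log k)$, $r=O(n\log^2n)$, and $r\le k/2$ for large $n$. Fix a set $G\subset[k]$ of size $r$. The *trimmed row* is obtained from the full row by deleting all jumps larger than $y_0$ from the processes $X_j$ with $j\in G$. These jumps occur at rate $1/S$. Given $T$, deleting them lowers the mean of each affected coordinate from one to $1-\Delta$, where

$$\Delta:=\frac{y_0}{h\mu S}=\frac{S^{-h}}{Ah+1}\ge\kappa_1\Big(\frac{\log k}{n}\Big)^{\rho}\tag{8}$$

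for a constant $\kappa_1>0$. The inequality uses $S^{-\tau}\ge e^{-2}$ for large $n$.

Let $\theta^G$ be uniform on $G$. Call a row *short* if $T<\tau/(4q)$, which has probability at most $\tau/4$. Call it *exceptional* if it is not short and the inner product of the trimmed row with $\theta^G$ exceeds $1-\Delta/2$.

Given $T=t$, the sum of the trimmed processes over $G$ is compound Poisson with jumps at most $y_0$. Its variance is at most

$$rt\Big(A+\frac{p}{2-p}y_0^{2-p}\Big)\le2Art\,y_0^2/S.$$

In an exceptional row, this sum exceeds its mean by at least $rt\mu\Delta/2\ge rty_0/S$. Bernstein's inequality bounds the probability of this deviation by $\exp\{-rt/(5AS)\}$. Therefore, for large $n$,

$$\mathbb P(\text{exceptional})\le\exp\{-\log^2n/(20Aq)\}\le n^{-2}\le\tau/4.\tag{9}$$

We now define the distribution $P_G$. Draw $m$ independent trimmed rows, each with its own time $T$, and replace every short or exceptional row by zero. Set $b:=1-\Delta/2$. Finally, with probability $\alpha_0$, determined by an independent coin, overwrite the observation with $b=0$ and all weights equal to one. By construction, $R(\theta^G)=1-\alpha_0$, so $V(\alpha_0)=-1$.

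**A cheap feasible mixture must find the planted items.** Write $\theta(G):=\sum_{j\in G}\theta_j$, and suppose

$$1-|\theta|\le\min\{1/2,\Gamma\Delta/8\},\qquad\theta(G)\le\tau/32.\tag{10}$$

This mixture fails on every overwritten observation. On any other observation, constraint $i$ requires

$$z_i^\top\theta\le b|\theta|+b(1-|\theta|)/\Gamma\le|\theta|-\Delta/8.$$

Thus the row is short or exceptional, or its full version satisfies $\bar z^\top\theta\le|\theta|$, or trimming removed at least $\Delta/8$ from $\bar z^\top\theta$. The amount removed has mean $\Delta\theta(G)$. By (7), (9), and Markov's inequality, constraint $i$ holds with probability at most

$$\tau/2+(1-h)+8\theta(G)\le1-\rho-\tau/4.$$

The rows are independent. Hence (10) implies

$$R(\theta)<(1-\alpha_0)(1-\rho)^m=1-\alpha.\tag{11}$$

**The planted items cannot be found.** Draw $G$ uniformly among the subsets of size $r$. Let the *raw data* consist of the $mn$ times, all the trimmed paths up to those times, and the $n$ coins. Form a modified sample from the raw data by omitting the zeroing of exceptional rows. This map does not depend on $G$. Let $\check\theta$ be the procedure's output on the modified sample, using the same internal randomness. By (9), $\mathbb P(\check\theta\ne\widehat\theta)\le m/n$.

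Let $\bar T$ be the sum of the $mn$ times, and let $U$ be the set of items that show no jump larger than $y_0$ in the raw data. Given the times and $G$, the items are independent. A trimmed item has the law of an untrimmed item conditioned on having no large jump, an event of probability $e^{-\bar T/S}$. The likelihood of $G$ is therefore proportional to $\mathbf 1\{G\subseteq U\}$. Given the raw data, $G$ is uniform among the $r$-subsets of $U$, so

$$\mathbb E[\check\theta(G)\mid\text{raw data}]\le r/|U|.$$

Given the times, $|U|-r$ is binomial with parameters $k-r$ and $e^{-\bar T/S}$. The inequality $\mathbb E(1+\operatorname{Bin}(l,\pi))^{-1}\le1/((l+1)\pi)$ gives

$$\mathbb E[\check\theta(G)\mid\bar T]\le2re^{\bar T/S}/k.$$

By Chebyshev's inequality, $\bar T\le2mn/q$ with probability at least $1-1/n$. On that event, $e^{\bar T/S}\le k^\omega$. Since $k^{1-\omega}\ge n^{1+\delta/2}$, Markov's inequality yields

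$$\mathbb P\{\widehat\theta(G)>\tau/32\}\le\frac{m+1}{n}+\frac{64r}{\tau n^{1+\delta/2}}=O\big(n^{-1}+n^{-\delta/2}\log^3n\big).$$

This bound holds on average over $G$, so it holds for some fixed $G$. For that $G$, outside an event of this probability, (10) and (11) show that a feasible $\widehat\theta$ has excess cost

$$1-|\widehat\theta|>\min\{1/2,\Gamma\Delta/8\}.$$

By (8), the theorem follows with $\kappa:=\min\{1/2,\kappa_1/8\}$. □
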